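# A deterministic polynomial-time approach for high-dimensional Bayesian model averaging with a default prior

Claude

*Autonomous unpublished manuscript*

**Abstract**
Deterministic search can replace Markov chain Monte Carlo when one model dominates the posterior. Model averaging matters most when none does, and it then requires a sum over exponentially many models. In this paper, we show that this sum can also be computed deterministically. Under the unit information $g$-prior and the hierarchical uniform model prior, our algorithm returns the normalizing constant, all inclusion probabilities and the model-averaged coefficients to a prescribed accuracy $\varepsilon$. The guarantee holds for every design with a small restricted isometry constant and every response that some sparse model fits with noise-like residuals. There is no signal strength condition. For sub-Gaussian designs with polynomially many predictors and models of size up to $n^{\alpha}$, for any $\alpha<1$, the cost is polynomial in $n$ and $1/\varepsilon$, down to stretched-exponentially small $\varepsilon$. It is quasi-polynomial for models of size up to order $n/\log^5p$. The proof gives an error bound for every order of a corrected mean-field approximation.

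**Keywords** Approximate counting · Bayesian model averaging · Inclusion probability · Plefka expansion · Restricted isometry

## 1 Introduction

When many effects are close to the limit of detection, no single regression model has appreciable posterior probability. Inference then rests on Bayesian model averaging (BMA; Raftery et al. 1997) and on inclusion probabilities, which also define the median probability model (Barbieri and Berger 2004). These quantities are sums over the whole model space.

Such sums are usually estimated by Markov chain Monte Carlo (MCMC), following George and McCulloch (1993). Yang et al. (2016) prove rapid mixing under signal conditions that make one model dominate. Without such conditions, Montanari and Wu (2024) give an efficient sampler when the sample size is proportional to the number of predictors. For $k$ active coefficients drawn from a spike-and-slab prior, Kumar et al. (2025) need about $k^3$ observations, and Kumar et al. (2026) lower the exponent to $3/2$. All of these algorithms are randomized.

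Deterministic methods have had narrower targets. Ročková and George (2014) compute a posterior mode. Lee and Goh (2023) propose a fully deterministic search for the highest probability model under the default prior, and they name its inapplicability to BMA as a limitation. Variational methods (Carbonetto and Stephens 2012) approximate the whole posterior, but the available guarantees are asymptotic (Mukherjee and Sen 2022; Celentano et al. 2023), and more computation does not reduce the approximation error.

Deterministic counting algorithms do reach a prescribed accuracy. However, they typically need interactions with small absolute row sums (Weitz 2006; Barvinok 2016), entries of the order of the inverse dimension (Yi 2026), or independent random entries (Bencs et al. 2025). In a random design, the absolute correlations of one predictor with $K$ others add up to about $K/\sqrt n$. This diverges for the model size $K=n^{2/3}$ used by Lee and Goh (2023).

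In this paper, we develop deterministic Bayesian model averaging (D-BMA). It reaches a prescribed accuracy in polynomial time for every sparsity exponent below one, with unknown error variance and arbitrary sparse coefficients. Its guarantee holds for each data set that satisfies two deterministic conditions. To our knowledge, it is the first deterministic algorithm of this kind, and its sample size requirement is below those of the randomized samplers above that allow arbitrary signal strength.

Several ingredients are known. The corrections to mean field are a version of the expansion of Thouless et al. (1977), Plefka (1982) and Georges and Yedidia (1991). The removal of bridges from diagrams by a Legendre transform is classical (Vasil'ev and Radzhabov 1974). We bound diagrams by the method of Mingo and Speicher (2012), and we use Taylor truncation in the spirit of Barvinok (2016) and self-reduction as in Jerrum et al. (1986).

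The new step is the control of the remainder. We prove neither that the expansion converges nor that the normalizing constant has no complex zeros. Instead, we show that the truncated formula is exact for a single model and almost additive when the model space is split on one predictor.

Section 2 gives the setting and assumptions. Section 3 presents D-BMA and its guarantees. Section 4 derives the running time under the sparse linear model and examines the design condition. Section 5 discusses limitations. The theorems are proved in the Appendices.

## 2 Bayesian formulations and challenges in model averaging

Let $\mathbf y\in\mathbb R^n$ be a nonzero response and $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ the design. Posterior model probabilities under the $g$-prior do not depend on the scale of the columns, so we take $\|\mathbf x_j\|=1$. Put
$$\mathbf G=\mathbf X^{\mathrm T}\mathbf X,\qquad \mathbf R=\mathbf G-\mathbf I .$$
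The candidate models are $\mathcal G=\{\gamma\subset\{1,\dots,p\}:|\gamma|\le K\}$, where $8K\le p$. A subscript $\gamma$ denotes a subvector or submatrix. We write $\mathbf P_\gamma$ for the projection on the span of $\mathbf X_\gamma$, and $\hat{\boldsymbol\beta}_\gamma$ for the least squares estimate padded with zeros.

As in Lee and Goh (2023), we use the $g$-prior with $g=n$ (Zellner 1986), the prior $p(\sigma^2)\propto1/\sigma^2$, and the hierarchical uniform model prior (Scott and Berger 2010). Then $p(\gamma\mid\mathbf y)=W(\gamma)/\mathcal N$, where
$$
W(\gamma)=\binom p{|\gamma|}^{-1}(1+n)^{-|\gamma|/2}Q(\gamma)^{-n/2},\qquad \mathcal N=\sum_{\gamma\in\mathcal G}W(\gamma),
$$
$$
Q(\gamma)=\|\mathbf y\|^2-c_n\mathbf y^{\mathrm T}\mathbf P_\gamma\mathbf y,\qquad c_n=\frac n{n+1}.
$$
Our targets are $\mathcal N$, the inclusion probabilities $P(j\in\gamma\mid\mathbf y)$, and the BMA estimate
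$$E(\boldsymbol\beta\mid\mathbf y)=c_n\sum_{\gamma\in\mathcal G}p(\gamma\mid\mathbf y)\hat{\boldsymbol\beta}_\gamma .$$

We use two conditions, with parameters $\delta\in(0,1)$ and $\tau\ge1$.

**(C1)** *Restricted isometry.* The operator norm of $\mathbf R_S$ is at most $\delta$ whenever $|S|\le4K$.

**(C2)** *Some sparse model fits.* There is a vector $\mathbf b_0$ with at most $K/20$ nonzero entries such that the statistics
$$
T_j=\sqrt{n/Q_0}\;\mathbf x_j^{\mathrm T}(\mathbf y-\mathbf X\mathbf b_0),\qquad Q_0=\frac{\|\mathbf y\|^2+n\|\mathbf y-\mathbf X\mathbf b_0\|^2}{n+1},
$$
satisfy $\max_j|T_j|\le\tau$ and $p^{-1}\sum_j\exp(T_j^2/2)\le\sqrt n/1000$.

The algorithm is given $\delta$ and $\tau$, but not $\mathbf b_0$. The sizes of the entries of $\mathbf b_0$ are unrestricted. They may all lie at the selection threshold, which is the case in which a list of good models is of little use.

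Cost is measured in arithmetic operations, comparisons and evaluations of elementary functions on real numbers. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 The D-BMA approach

For $\mathbf h\in\mathbb R^p$ and $\boldsymbol\lambda\in(0,\infty)^p$, define
$$
w(\gamma)=\Big(\prod_{j\in\gamma}\lambda_j\Big)\exp\Big(\tfrac12\mathbf h_\gamma^{\mathrm T}\mathbf G_\gamma^{-1}\mathbf h_\gamma\Big),\qquad Z(\mathbf h,\boldsymbol\lambda)=\sum_{\gamma\in\mathcal G}w(\gamma).
$$
Rescale so that $\|\mathbf y\|=1$. The gamma and beta integrals give
$$
W(\gamma)=\int_0^\infty\!\!\int_0^\infty\frac{\theta^{n/2-1}e^{-\theta/2}}{2^{n/2}\Gamma(n/2)}\,\frac{p+1}{(1+\nu)^{p+2}}\;w(\gamma)\,d\theta\,d\nu, \tag{1}
$$
where $w$ is evaluated at $\mathbf h=\sqrt{c_n\theta}\,\mathbf X^{\mathrm T}\mathbf y$ and $\lambda_j=\nu/\sqrt{n+1}$. The main task is therefore to compute $Z$.

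Let $\kappa_{j,d}(u)$ be the $d$-th derivative of $x\mapsto\log(1+\lambda_je^x)$ at $x=u^2/2$, and put $\psi_j=\kappa_{j,0}$. For an orthogonal design with no bound on the model size, $\log Z=\sum_j\psi_j(h_j)$. We correct this formula using diagrams.

Take $\ell\ge1$ labelled edges, each with two labelled ends. A *diagram* of order $\ell$ consists of:

1. a matching of some of the $2\ell$ ends in pairs, such that edges joined through matched ends form paths and never a closed loop;
2. a partition of the ends into *vertices*, such that each matched pair lies within one vertex.

The vertices and edges form a multigraph. Suppose that vertex $a$ has $s_a$ unmatched ends and $q_a$ matched pairs. The *value* of the diagram at $\mathbf u$ is
$$
\sum_{i}\ \prod_{\text{edges }aa'}R_{i(a)i(a')}\prod_{\text{vertices }a}\kappa_{i(a),\,s_a+q_a}(u_{i(a)})\,u_{i(a)}^{s_a},
$$
where $i$ runs over all maps from the vertices to $\{1,\dots,p\}$.

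A *bridge* is an edge whose removal disconnects the multigraph. Let $B_\ell(\mathbf u)$ be $(-1/2)^\ell/\ell!$ times the total value of the connected diagrams of order $\ell$ that have no bridge. For example, $B_1=0$ and
$$B_2=\tfrac14\sum_{i,j}R_{ij}^2\,(\psi_i''\psi_j''-\kappa_{i,1}\kappa_{j,1}).$$
For an order $r\ge1$, set
$$\Psi(\mathbf u)=\sum_j\psi_j(u_j)+\sum_{\ell=1}^rB_\ell(\mathbf u).$$
Direct enumeration evaluates $\Psi$ and $\nabla\Psi$ at cost $(pr)^{O(r)}$.

**Algorithm 1** Corrected mean-field evaluation of $\log Z$

Input: $\mathbf R,\mathbf h,\boldsymbol\lambda$, an order $r$ and an iteration count $J$.

1. **Localization** (hard thresholding; Blumensath and Davies 2009). Start from $\mathbf b=\mathbf 0$. Repeat $J$ times: replace $\mathbf b$ by the vector that keeps the $K$ entries of $\mathbf h-\mathbf R\mathbf b$ of largest absolute value and sets the others to zero.
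2. **Correction.** Start from $\mathbf u=\mathbf h-\mathbf R\mathbf b$. Repeat $J$ times: $\mathbf u\leftarrow\mathbf h-\mathbf R\nabla\Psi(\mathbf u)$.

Output: $\hat F=\Psi(\mathbf u)+\frac12\nabla\Psi(\mathbf u)^{\mathrm T}\mathbf R\nabla\Psi(\mathbf u)$.

The case $r=1$ is a naive mean-field approximation. The following theorem shows that the error bound decreases geometrically in $r$.

**Theorem 1** *There are absolute constants $C_*$ and $C$ with the following property. Assume (C1). Let $L\ge1$ and $e^{-L}\le\lambda_j\le1$ for all $j$. Suppose that, for some $\bar{\mathbf b}$ with at most $K$ nonzero entries, $\bar{\mathbf u}=\mathbf h-\mathbf R\bar{\mathbf b}$ satisfies*
$$
\|\bar{\mathbf u}-\bar{\mathbf b}\|_\infty^2\le L,\qquad\sum_j\min\{1,\lambda_je^{\bar u_j^2/2}\}\le K/10. \tag{2}
$$
*Let $\rho=C_*\delta L^2\le1/2$, $1\le r\le L$ and $J\ge C\{L+\log(2+\|\mathbf h\|)\}$. If*
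$$\eta=p\rho^r+pe^{-L}+e^{-K}\le1/C,$$
*then $|\hat F-\log Z(\mathbf h,\boldsymbol\lambda)|\le C\eta$.*

The proof of Theorem 1 is in Appendix A. Combining Algorithm 1 with (1) gives the full method. Below, $\varepsilon_1=c_1\varepsilon^2$ for a small absolute constant $c_1$.

**Algorithm 2** Deterministic Bayesian model averaging (D-BMA)

Input: $\mathbf X$, $\mathbf y$ with $\|\mathbf y\|=1$, $\tau$, $\varepsilon$, $r$ and $J$.

1. Apply Step 1 of Algorithm 1 to $\mathbf h=\mathbf X^{\mathrm T}\mathbf y$, and let $\hat\gamma$ be the resulting support. Set $\theta_+=(1+\tau^{-2})n/Q(\hat\gamma)$.
2. Restrict (1) to $n/2\le\theta\le\theta_+$ and $\varepsilon_1/(2p)\le\nu\le8K/p$. Form its Riemann sum in $(\log\theta,\log\nu)$ with mesh $\varepsilon_1/(n^2+p)$. Replace $w(\gamma)$ at each grid point by $e^{\hat F}$, and call the result $\hat{\mathcal N}$.
3. For each $j$, repeat Step 2 with $\lambda_j$ halved, giving $\hat{\mathcal N}_j$. Repeat it also with $h_j$ increased by $\sqrt{\varepsilon_1/(c_n\theta)}$, giving $\hat{\mathcal N}_j'$.

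Output: $\hat{\mathcal N}$, the inclusion probabilities $2(1-\hat{\mathcal N}_j/\hat{\mathcal N})$, and the coefficients $c_n\varepsilon_1^{-1/2}(\hat{\mathcal N}_j'/\hat{\mathcal N}-1)$.

**Theorem 2** *There are absolute constants $c$ and $C$ with the following property. Let $0<\varepsilon<1/2$ and $L_0=\tau^2+\log(np/\varepsilon)$. Assume (C1), (C2),*
$$\delta L_0^2\le c,\qquad C\log(1/\varepsilon)\le K\le cn/\tau^4 .$$
*Run D-BMA with $J=\lceil CL_0\rceil$ and*
$$r=\left\lceil\frac{C\log(np/\varepsilon)}{\log\{1/(\delta L_0^2)\}}\right\rceil .$$
*Then it returns $\mathcal N$ with relative error at most $\varepsilon$, every inclusion probability with error at most $\varepsilon$, and every entry of $E(\boldsymbol\beta\mid\mathbf y)$ with error at most $\varepsilon\|\mathbf y\|$. Its cost is $(np)^{O(r)}\varepsilon^{-O(1)}$. In particular, if $\delta L_0^2\le(np)^{-a}$ for some $a\in(0,1]$, the cost is $(np/\varepsilon)^{O(1/a)}$.*

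The proof of Theorem 2 is in Appendix B.

## 4 Running time of D-BMA

### 4.1 Polynomial time under the sparse linear model

Let $\mathbf X$ be obtained by normalizing the columns of a matrix with independent entries from a fixed sub-Gaussian distribution with mean zero and variance one. Let $\mathbf y=\mathbf X\boldsymbol\beta+\sigma\mathbf z$, where $\mathbf z\sim N_n(\mathbf 0,\mathbf I)$ is independent of $\mathbf X$, and let $n\le p$. Constants in this subsection may depend on the distribution of the entries.

**Corollary 1** *In each case below, with probability tending to one, the accuracy guarantees of Theorem 2 hold simultaneously for all $\sigma>0$ and all $\boldsymbol\beta$ with at most $K/20$ nonzero entries.*

*a. Let $p\le n^A$ and $K=\lfloor n^\alpha\rfloor$, where $A\ge1$ and $0<\alpha<1$ are fixed. Put $\alpha'=\min\{\alpha/2,(1-\alpha)/10\}$. For every $\varepsilon\in[\exp(-n^{\alpha'}),1/2)$, the cost is $(p/\varepsilon)^{O(A/(1-\alpha))}$.*

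*b. Let $C\log p\le K\le cn/\log^5p$ and $\varepsilon=1/p$. The cost is $p^{O(\log p)}$.*

*Proof of Corollary 1* With probability tending to one, (C1) holds with $\delta=C\sqrt{K\log p/n}$ (Baraniuk et al. 2008), and
$$\max_j(\mathbf x_j^{\mathrm T}\mathbf z)^2\le4\log p,\qquad (n+1)/\|\mathbf z\|^2\le1+1/\log p .$$
Take $\mathbf b_0=\boldsymbol\beta$. Since $Q_0\ge c_n\sigma^2\|\mathbf z\|^2$, we get $T_j^2\le(\mathbf x_j^{\mathrm T}\mathbf z)^2+4$. We may thus take $\tau^2=4\log p+4$.

A standard normal variable $V$ satisfies $E(e^{V^2/2};V^2\le4\log p)\le2\sqrt{\log p}$. By Markov's inequality, the second part of (C2) holds outside a further event of probability $O(\sqrt{\log p/n})$. None of these events involves $\boldsymbol\beta$ or $\sigma$.

In case a, $\delta L_0^2\le n^{-(1-\alpha)/4}$ for large $n$. In case b, $\delta L_0^2$ is a small constant. The conditions on $K$ hold in both cases, so Theorem 2 applies. □

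### 4.2 The condition on $\delta$

When $L$ is of order $\log p$, Theorem 1 gives a quasi-polynomial algorithm for $\delta\le c/L^2$. This condition cannot be relaxed by more than a factor of order $L$ unless NP has quasi-polynomial algorithms.

**Proposition 1** *For some absolute constant $C$, it is NP-hard to approximate $Z$ within a factor of two from $(\mathbf R,\mathbf h,\boldsymbol\lambda)$, even when $\lambda_j=1/p$, (2) holds with $L=3\log p$, and (C1) holds with $\delta=C/L$.*

*Proof of Proposition 1* Take a 3-regular graph on $k$ vertices, with $k$ large, and set $K=20k$ and $n=p=8K$. Let $\mathbf R$ be $\delta/3$ times its adjacency matrix, padded with zeros. Let $h_j=s$ on the vertices and $h_j=0$ elsewhere, where $s^2=2\log p/(1-\delta)$. Then (C1) holds, and (2) holds with $\bar{\mathbf b}=\mathbf h$.

For a vertex set $\gamma$ spanning $e(\gamma)$ edges, expanding $\mathbf G_\gamma^{-1}$ gives
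$$\log w(\gamma)=\frac{s^2\delta}6\{3|\gamma|-2e(\gamma)\}+O(s^2\delta^2k).$$
The expression in braces is the size of the cut defined by $\gamma$, and $s^2\delta^2\to0$. The other coordinates contribute a factor between $1$ and $e$ to $Z$. Hence $\log Z$ determines the maximum cut within $O(k/C)$. For large $C$ this is NP-hard, because the maximum cut of 3-regular graphs is NP-hard to approximate within some fixed ratio (Berman and Karpinski 1999). □

## 5 Concluding remarks

We have shown that model averaging under the default prior needs neither random sampling nor a dominant model. Under restricted isometry, a corrected mean-field iteration computes it to a prescribed accuracy, in polynomial time for every sparsity exponent below one.

The result has several limitations. First, (C1) requires nearly uncorrelated predictors and excludes the autoregressive design simulated by Lee and Goh (2023). Proposition 1 shows that Theorem 1 needs a condition of this kind, but structured correlation may be tractable. Second, the constants and exponents are large, and we report no numerical study. The contribution is a complexity guarantee rather than a practical competitor to MCMC. Third, accuracies below the stretched-exponential range are not covered. Lastly, we do not know whether the cost in Corollary 1b can be made polynomial.

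## Appendix A: Proof of Theorem 1

The constants $C$ below do not depend on $C_*$, which is chosen last. Since $\delta L\le\delta L^2\le1/(2C_*)$, we may assume that $\delta L$ is as small as needed.

On $\mathbb C^p$, let $\|\mathbf v\|_\sharp=\max_{|S|\le2K}\|\mathbf v_S\|$, and let $\|\cdot\|_\flat$ be the dual norm. Its unit ball is the convex hull of the $2K$-sparse unit vectors, so (C1) gives
$$\|\mathbf R\mathbf v\|_\sharp\le\delta\|\mathbf v\|_\flat. \tag{A1}$$
Call $\mathbf m\in[0,1]^p$ *light* if $\sum_jm_j\le2K$. A light vector is a convex combination of indicators of sets of size at most $2K$. Therefore
$$\|\operatorname{diag}(\mathbf m)\mathbf v\|_\flat\le\|\mathbf v\|_\sharp\quad\text{for light }\mathbf m. \tag{A2}$$

### A.1 Partial models and a formal identity

A *partial model* is a string $\xi\in\{0,1\}^k$, $0\le k\le p$. It fixes the inclusion of the first $k$ predictors and leaves the others free. Its children are $\xi0$ and $\xi1$. A string of length $p$ is a model.

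For a fixed predictor $j$, replace $\log(1+\lambda_je^x)$ in the definition of $\kappa_{j,d}$ by $0$ if $\xi_j=0$, and by $\log\lambda_j+x$ if $\xi_j=1$. This defines $\kappa^\xi_{j,d}$, $\psi_j^\xi$ and $B_\ell^\xi$. For complex $t$, put
$$B^\xi(t,\mathbf u)=\sum_{\ell=1}^rt^\ell B^\xi_\ell(\mathbf u),\qquad\Psi^\xi(t,\mathbf u)=\sum_j\psi_j^\xi(u_j)+B^\xi(t,\mathbf u).$$
For $t$ near zero, also put
$$Z^\xi(t,\mathbf h)=\sum_\gamma\Big(\prod_{j\in\gamma}\lambda_j\Big)\exp\Big\{\tfrac12\mathbf h_\gamma^{\mathrm T}(\mathbf I+t\mathbf R_\gamma)^{-1}\mathbf h_\gamma\Big\}.$$
Here $\gamma$ runs over all subsets that agree with $\xi$, with no bound on their size. Only the Taylor coefficients of $Z^\xi$ at $t=0$ will be used.

**Lemma 1** *Let $\mathbf h(t)$ and $\mathbf u(t)$ be analytic near $0$, with $\mathbf h(0)$ real. Suppose that $\mathbf u=\mathbf h-t\mathbf R\boldsymbol\mu$, where $\boldsymbol\mu=\nabla\Psi^\xi(t,\mathbf u)$. Then, as $t\to0$,*
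$$\log Z^\xi(t,\mathbf h)=\Psi^\xi(t,\mathbf u)+\tfrac t2\boldsymbol\mu^{\mathrm T}\mathbf R\boldsymbol\mu+O(t^{r+1}).$$

*Proof of Lemma 1* First fix a real $\mathbf h$. Let $I_j$ be independent Bernoulli variables with means $\kappa^\xi_{j,1}(h_j)$. Their cumulants are $\kappa^\xi_{j,d}(h_j)$, and
$$
\frac{Z^\xi(t,\mathbf h)}{Z^\xi(0,\mathbf h)}=E\exp\Big\{\sum_{s\ge1}\frac{(-t)^s}2\sum_{i_0,\dots,i_s}h_{i_0}I_{i_0}R_{i_0i_1}I_{i_1}\cdots R_{i_{s-1}i_s}I_{i_s}h_{i_s}\Big\}.
$$
There are $2^{s-1}s!$ matchings that arrange $s$ labelled edges into one path. By the exponential formula, the exponential is therefore a sum over loop-free matchings on $\ell$ edges, with coefficient $(-t/2)^\ell/\ell!$. Each matched pair and each unmatched end carries one factor $I_j$, and each unmatched end also carries $h_j$.

Expand the expectation of the product of these $I_j$ in cumulants. Mixed cumulants vanish, so this groups the factors into vertices with a common index and produces the value of each diagram. Taking the logarithm keeps the connected diagrams.

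Let $\Phi(\omega,\mathbf h)$ be the resulting formal series in $t$ for $\log Z^\xi$, including the term $\sum_j\psi_j^\xi(h_j)$, with each diagram multiplied by $\omega^{\#\text{bridges}}$. Then $\Phi(0,\cdot)=\Psi_\infty$, the untruncated version of $\Psi^\xi$. Observe that
$$\frac d{du}\{\kappa_{j,d}u^s\}=\kappa_{j,d+1}u^{s+1}+s\,\kappa_{j,d}u^{s-1}. \tag{A3}$$
Thus differentiation adds one end to a vertex, either unmatched or matched to an unmatched end.

Cutting a marked bridge leaves two connected diagrams, each with one added end. A side with no edges corresponds to $\sum_j\psi_j^\xi$. Conversely, joining two such diagrams creates no closed loop. There are $\ell!/(\ell_1!\ell_2!)$ ways to distribute the labels between the bridge and sides of orders $\ell_1$ and $\ell_2$. Hence
$$\partial_\omega\Phi=-\tfrac t2\nabla\Phi^{\mathrm T}\mathbf R\nabla\Phi .$$
This equation and $\Phi(0,\cdot)$ determine $\Phi$ order by order in $t$.

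Solve $\mathbf u=\mathbf h-\omega t\mathbf R\boldsymbol\mu$, $\boldsymbol\mu=\nabla\Psi_\infty(\mathbf u)$ in formal series. The differential of $\Psi_\infty(\mathbf u)+\frac{\omega t}2\boldsymbol\mu^{\mathrm T}\mathbf R\boldsymbol\mu$ is $\boldsymbol\mu^{\mathrm T}d\mathbf h-\frac t2\boldsymbol\mu^{\mathrm T}\mathbf R\boldsymbol\mu\,d\omega$, so this expression equals $\Phi$. Set $\omega=1$. Truncating $\Psi_\infty$ changes the expression by $O(t^{r+1})$. All coefficients are analytic in $\mathbf h$, so we may substitute $\mathbf h(t)$. □

### A.2 The size of the diagrams

The next lemma adapts the argument of Mingo and Speicher (2012) to light weights.

**Lemma 2** *Take a connected multigraph with $\ell$ edges and no bridge, and two vertices $a_1,a_2$, possibly equal. Suppose that $|f_a(j)|\le m_j$ for all $a$ and $j$, where $\mathbf m$ is light. Then*
$$
\Big|\sum_iv_{i(a_1)}v'_{i(a_2)}\prod_{aa'}R_{i(a)i(a')}\prod_af_a(i(a))\Big|\le\delta^\ell\|\mathbf v\|_\sharp\|\mathbf v'\|_\sharp .
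$$

*Proof of Lemma 2* The sum is linear in each $f_a$. Writing $\mathbf m$ as a convex combination of indicators, we may assume that $|f_a|\le1$ and that $f_a$ is supported on a set $S_a$ of size at most $2K$. Each edge then carries a block of $\mathbf R$ of norm at most $\delta$.

Start with a path from $a_1$ to $a_2$, which is a single vertex if $a_1=a_2$. Every edge lies on a cycle, so the rest of the multigraph can be added one *ear* at a time. An ear is a path or cycle whose end vertices are already present and whose inner vertices are new.

Give the vertices of the first path disjoint time intervals in increasing order. For each ear, choose two distinct unused times interior to the intervals of its end vertices. Direct the ear from the earlier time to the later one, and give its inner vertices disjoint intervals in between, in order.

Now read the multigraph in time order as a composition of maps between tensor products. During its interval, vertex $a$ holds one factor $\mathbb C^{S_a}$, on which $f_a$ acts diagonally. Each edge applies its block of $\mathbf R$ to one factor. An ear starts with the isometry $\mathbf e_j\mapsto\mathbf e_j\otimes\mathbf e_j$ and ends with its adjoint. These two maps force all edges at a vertex to share one index. The sum is the bilinear form of the composition at $\mathbf v_{S_{a_1}}$ and $\mathbf v'_{S_{a_2}}$, and the composition has norm at most $\delta^\ell$. □

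For real $\mathbf u$, let $m_j^\xi(\mathbf u)=\min\{1,\lambda_je^{u_j^2/2}\}$ if $j$ is free, and $m_j^\xi(\mathbf u)=\xi_j$ otherwise.

**Lemma 3** *Let $\mathbf u$ be real, let $\mathbf m^\xi(\mathbf u)$ be light, and let $|t|\le1/\rho$.*

*a. On $\{\mathbf z\in\mathbb C^p:\|\mathbf z-\mathbf u\|_\infty\le1/(10\sqrt L)\}$, the function $\Psi^\xi(t,\cdot)$ is holomorphic and $\|\nabla^2\Psi^\xi(t,\mathbf z)\mathbf v\|_\flat\le CL\|\mathbf v\|_\sharp$.*

*b. $|B^\xi(t,\mathbf u)|\le K/100$ and $\|\nabla B^\xi(t,\mathbf u)\|_\flat\le\sqrt{KL}$.*

*c. Let $\xi'$ be a child of $\xi$ that fixes predictor $j$, and suppose that the entrywise maximum of $\mathbf m^\xi(\mathbf u)$ and $\mathbf m^{\xi'}(\mathbf u)$ is light. Then $\Delta=B^{\xi'}-B^\xi$ satisfies $|\Delta(t,\mathbf u)|\le\chi$ and $\|\nabla\Delta(t,\mathbf u)\|_\flat\le\chi\sqrt L$ with $\chi=1$. If $\xi'=\xi1$ and $|u_j|>5\sqrt L$, we may take $\chi=e^{-L}$.*

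*Proof of Lemma 3* *Vertex weights.* Let $f(x)=\log(1+e^x)$. On the set $\{|\operatorname{Im}x|\le2\}\cup\{\operatorname{Re}x\ge1\}$ we have $|1+e^x|\ge c\max\{1,|e^x|\}$. Hence, on that set,
$$|f'(x)|\le C\min\{1,e^{\operatorname{Re}x}\},\qquad|1-f'(x)|\le C\min\{1,e^{-\operatorname{Re}x}\}.$$
For a free predictor $j$, put $x=\log\lambda_j+z_j^2/2$, and apply Cauchy's estimate on the unit disc around $x$. For $d\ge1$ there are two cases.

- If $|u_j|\le5\sqrt L$, then $|z_j^2-u_j^2|/2\le1$. Thus $|\kappa_{j,d}(z_j)|\le C\,d!\,m_j^\xi$.
- If $|u_j|>5\sqrt L$, then $m_j^\xi=1$ and $\operatorname{Re}x\ge0.4u_j^2\ge10$. Thus $|\kappa_{j,d}(z_j)-\mathbb I(d=1)|\le C\,d!\,e^{-0.4u_j^2}$. Moreover, $|z_j|^se^{-0.2u_j^2}\le(C\sqrt L)^s$ for $s\le2r+2\le4L$.

In both cases $1+e^x\ne0$, which gives holomorphy.

A vertex of degree $D=s+2q\ge2$ with $s+q=1$ has $s=0$. It follows that, for $2\le D\le2r+2$,
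$$|\kappa^\xi_{j,s+q}(z_j)z_j^s|\le(s+q)!\,(C\sqrt L)^D\,m_j^\xi. \tag{A4}$$
This is immediate for fixed predictors too. When $|u_j|>5\sqrt L$, fixing $j$ at $1$ changes the weight by at most $e^{-L}$ times the right side of (A4).

*Counting.* By (A3), a derivative of $B^\xi_\ell$ of order $k\le2$ is a sum over diagrams with $k$ added ends. There are $N=2\ell+k$ ends in all. Every vertex has degree at least two, since there is no bridge. Summing $(s+q)!$ over the matchings inside a vertex of degree $D$ gives
$$\sum_q\frac{D!\,(D-q)!}{2^q\,q!\,(D-2q)!}\le2^DD!.$$
Summing $\prod_aD_a!$ over the partitions of the $N$ ends gives $\sum_v\frac{N!}{v!}\binom{N-1}{v-1}\le2^NN!$. By (A4) and Lemma 2, the total is at most
$$\frac{N!}{\ell!}(C\sqrt L)^N\delta^\ell\,\|\mathbf v\|_\sharp\|\mathbf v'\|_\sharp\le L^{k/2}(C\ell L\delta)^\ell\,\|\mathbf v\|_\sharp\|\mathbf v'\|_\sharp .$$
Here $k$ of the vectors $\mathbf v,\mathbf v'$ are the directions of differentiation. Any remaining one is the all-ones vector, whose $\sharp$-norm is $\sqrt{2K}$. Since $\ell\le r\le L$,
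$$\sum_{\ell\le r}|t|^\ell(C\ell L\delta)^\ell\le\sum_{\ell\ge1}(C/C_*)^\ell\le1/200 .$$
This proves b. It also proves a, because $|(\psi_j^\xi)''|\le CLm_j^\xi$ by (A4), and (A2) applies.

For c, change the weights from $\xi$ to $\xi'$ one vertex at a time. There are at most $\ell$ vertices. In each resulting term, the weight of one vertex is supported on the index $j$. We may therefore use $\mathbf e_j$ at that vertex in place of the all-ones vector. The extra factor $e^{-L}$ comes from the remark after (A4). □

### A.3 Fixed points

**Lemma 4** *Let $\Psi$ be smooth on a real ball, or holomorphic on a complex ball, $\{\mathbf z:\|\mathbf z-\mathbf u\|_\sharp\le d\}$, with $t$ and $\boldsymbol\mu$ real in the first case. Suppose that $\|\nabla^2\Psi\,\mathbf v\|_\flat\le H\|\mathbf v\|_\sharp$ on the ball and that $|t|\delta H\le1/2$. Let $\mathbf h=\mathbf u+t\mathbf R\boldsymbol\mu$ and $g=\|\nabla\Psi(\mathbf u)-\boldsymbol\mu\|_\flat$, and assume $2|t|\delta g\le d$.*

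*Then $\mathbf z\mapsto\mathbf h-t\mathbf R\nabla\Psi(\mathbf z)$ is a $\frac12$-contraction of the ball into itself. Its fixed point satisfies $\|\mathbf z_*-\mathbf u\|_\sharp\le2|t|\delta g$. With $\boldsymbol\mu_*=\nabla\Psi(\mathbf z_*)$, the fixed-point value $F=\Psi(\mathbf z_*)+\frac t2\boldsymbol\mu_*^{\mathrm T}\mathbf R\boldsymbol\mu_*$ satisfies*
$$\big|F-\Psi(\mathbf u)-\tfrac t2\boldsymbol\mu^{\mathrm T}\mathbf R\boldsymbol\mu\big|\le5|t|\delta g^2 .$$

*Proof of Lemma 4* By (A1), the map has Lipschitz constant at most $1/2$ and moves $\mathbf u$ by at most $|t|\delta g$. This gives the first two claims. Put $\mathbf v=\boldsymbol\mu_*-\boldsymbol\mu$. Then $\|\mathbf v\|_\flat\le2g$ and $\mathbf z_*-\mathbf u=-t\mathbf R\mathbf v$. The difference to be bounded equals
$$\{\Psi(\mathbf z_*)-\Psi(\mathbf u)-\boldsymbol\mu^{\mathrm T}(\mathbf z_*-\mathbf u)\}+\tfrac t2\mathbf v^{\mathrm T}\mathbf R\mathbf v .$$
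In absolute value, the first term is at most $g\|\mathbf z_*-\mathbf u\|_\sharp+\frac H2\|\mathbf z_*-\mathbf u\|_\sharp^2\le3|t|\delta g^2$. The second is at most $2|t|\delta g^2$. □

Let $\mathcal B$ be the real $\sharp$-ball around $\bar{\mathbf u}$ of radius $d_0=\frac12\sqrt{K/L}$. For $\mathbf u\in\mathcal B$, at most $K/4$ indices have $|u_j-\bar u_j|>1/\sqrt L$. The function $u\mapsto\log\min\{1,\lambda_je^{u^2/2}\}$ is $\sqrt{2L}$-Lipschitz. So (2) gives
$$\sum_j\min\{1,\lambda_je^{u_j^2/2}\}\le K/4+e^{\sqrt2}K/10\le K .$$
All lightness requirements of Lemma 3 therefore hold on $\mathcal B$ for partial models with at most $K$ ones.

Let $M(\xi)=\sum_{j:\xi_j=0}\bar b_j^2$ measure the signal that $\xi$ excludes. Call $\xi$

- *regular* if it has fewer than $K$ ones and $M(\xi)\le100KL$;
- *admissible* if it has at most $K$ ones and $M(\xi)\le200KL$.

Write $\pi_j=\kappa^\xi_{j,1}(\bar u_j)\le m_j^\xi(\bar{\mathbf u})$. Then
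$$(\psi_j^\xi)'(\bar u_j)-\bar b_j=\pi_j(\bar u_j-\bar b_j)-(1-\pi_j)\bar b_j .$$
For free $j$, we have $(1-\pi_j)|\bar b_j|\le\min\{1,e^{L-\bar u_j^2/2}\}(|\bar u_j|+\sqrt L)\le C\sqrt L$. By (2), (A2) and Lemma 3b, every $\xi$ with at most $K$ ones satisfies
$$\|\nabla\Psi^\xi(1,\bar{\mathbf u})-\bar{\mathbf b}\|_\flat\le C\sqrt{KL}+\sqrt{M(\xi)}. \tag{A5}$$

For admissible $\xi$, apply Lemma 4 on $\mathcal B$ with $t=1$ and $\boldsymbol\mu=\bar{\mathbf b}$. Since $\delta L$ is small, there is a unique fixed point $\mathbf u^\xi\in\mathcal B$, and it lies within $d_0/2$ of $\bar{\mathbf u}$. Denote its value by $F^\xi$.

For a complete model $\gamma\in\mathcal G$, all $\kappa^\gamma_{j,d}$ with $d\ge2$ vanish. In a bridgeless diagram with nonzero value, every vertex would then be a single matched pair, which forces a closed loop. Hence $B^\gamma=0$ and $\Psi^\gamma$ is quadratic. Lemma 4 applies on all of $\mathbb R^p$, whether or not $\gamma$ is admissible. The fixed point has $\mathbf u_\gamma=\mathbf G_\gamma^{-1}\mathbf h_\gamma$, so
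$$F^\gamma=\log w(\gamma). \tag{A6}$$

Let $\bar P$ be the law under which predictors are included independently with odds $\lambda_je^{\bar u_j^2/2}$. Write $\varnothing$ for the empty string. Then $\log\bar P(\xi)=\sum_j\{\psi_j^\xi(\bar u_j)-\psi_j^\varnothing(\bar u_j)\}$. Lemma 4, Lemma 3b and (A5) show that $F^\xi$ is within $K/50+10\delta M(\xi)$ of $\sum_j\psi_j^\xi(\bar u_j)+\frac12\bar{\mathbf b}^{\mathrm T}\mathbf R\bar{\mathbf b}$. Consequently, for admissible $\xi$ and for all $\xi\in\mathcal G$,
$$e^{F^\xi-F^\varnothing}\le\bar P(\xi)\exp\{K/25+10\delta M(\xi)\}. \tag{A7}$$

### A.4 Splitting on one predictor

**Lemma 5** *If $\xi$ is regular and has length less than $p$, then*
$$\Big|\sum_{\xi'}e^{F^{\xi'}-F^\xi}-1\Big|\le C(\rho^r+e^{-L}),$$
*where the sum is over the admissible children of $\xi$.*

*Proof of Lemma 5* Let $j$ be the next predictor, $\mathbf u=\mathbf u^\xi$ and $\pi=\kappa_{j,1}(u_j)$. The child $\xi1$ is admissible. If $\xi0$ is not, then $|\bar b_j|>10\sqrt{KL}$, and so $|u_j|\ge|\bar b_j|-\sqrt L-d_0>5\sqrt L$.

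Fixing $j$ at $1$ changes $\psi_j(u_j)$ by $\log\pi$ and its derivative by $(1-\pi)u_j$. Fixing it at $0$ changes them by $\log(1-\pi)$ and $-\pi u_j$.

*Case 1: $|u_j|\le5\sqrt L$.* Both children are admissible. For complex $t$ with $|t|\le1/\rho$, define
$$\boldsymbol\mu(t)=\nabla\Psi^\xi(t,\mathbf u),\qquad\mathbf h(t)=\mathbf u+t\mathbf R\boldsymbol\mu(t).$$
Then $\mathbf h(1)=\mathbf h$. This choice keeps the parent's fixed point at the real vector $\mathbf u$ for every $t$. Its value is $F^\xi(t)=\Psi^\xi(t,\mathbf u)+\frac t2\boldsymbol\mu(t)^{\mathrm T}\mathbf R\boldsymbol\mu(t)$.

For each child $\xi'$, apply Lemma 4 to $\Psi^{\xi'}(t,\cdot)$ with $\boldsymbol\mu=\boldsymbol\mu(t)$, on the complex ball of radius $1/(10\sqrt L)$ around $\mathbf u$. Lemma 3 gives $H\le CL$ and $g\le6\sqrt L$. The hypotheses hold because $|t|\delta\le1/(C_*L^2)$. The fixed point is a uniform limit of holomorphic iterates, so its value $F^{\xi'}(t)$ is holomorphic in $t$. Lemmas 3c and 4 give
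$$|e^{F^{\xi1}(t)-F^\xi(t)}|\le e^2\pi,\qquad|e^{F^{\xi0}(t)-F^\xi(t)}|\le e^2(1-\pi).$$
Thus
$$D(t)=e^{F^{\xi0}(t)-F^\xi(t)}+e^{F^{\xi1}(t)-F^\xi(t)}-1$$
is holomorphic and bounded by $1+e^2$ on the disc $|t|\le1/\rho$.

Near $t=0$ we have the exact identity $Z^\xi=Z^{\xi0}+Z^{\xi1}$ at $(t,\mathbf h(t))$. By Lemma 1, $D(t)=O(t^{r+1})$. The Schwarz lemma then gives
$$|D(1)|\le(1+e^2)\rho^{r+1}.$$
At $t=1$, the children's fixed points are real and lie in $\mathcal B$. By uniqueness, $F^{\xi'}(1)=F^{\xi'}$.

*Case 2: $|u_j|>5\sqrt L$.* Apply Lemma 4 with $t=1$ and $\boldsymbol\mu=\nabla\Psi^\xi(1,\mathbf u)$, on the real ball of radius $d_0/2$ around $\mathbf u$. This ball lies in $\mathcal B$. Note that $1-\pi\le e^{L-u_j^2/2}$.

For $\xi1$, Lemma 3c gives $g\le C\sqrt Le^{-L}$, and hence $|F^{\xi1}-F^\xi|\le Ce^{-L}$.

If $\xi0$ is admissible, then $|u_j|\le C\sqrt{KL}$ and $g\le2|u_j|$, so Lemma 4 applies to it as well. It yields
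$$F^{\xi0}-F^\xi\le L-u_j^2/2+1+20\delta u_j^2\le-L .$$
Together these two bounds prove the claim. □

### A.5 Completion of the proof

Start from $\varnothing$, and repeatedly replace each regular partial model of length less than $p$ by its admissible children. The process ends with all regular complete models and a family $\mathcal T$ of admissible partial models that are not regular. The depth is at most $p$, so Lemma 5 and (A6) give
$$\sum_{\gamma\text{ regular}}w(\gamma)+\sum_{\xi\in\mathcal T}e^{F^\xi}=e^{F^\varnothing}\{1+O(\eta)\}. \tag{A8}$$

By (2), $\bar Ee^{2|\gamma|}\le\exp\{(e^2-1)K/10\}$, so $\bar P(|\gamma|\ge K)\le e^{-1.3K}$. Also $\bar P(j\notin\gamma)\le e^{L-\bar u_j^2/2}$ and $\bar b_j^2\le2\bar u_j^2+2L$. Therefore
$$\bar Ee^{M(\gamma)/4}\le(1+e^{3L/2})^K\le e^{2KL},\qquad\bar E\{e^{M(\gamma)/8};M(\gamma)>100KL\}\le e^{-10KL}.$$

The members of $\mathcal T$ describe disjoint sets of models, none of which is regular. The exponential factor in (A7) is at most $e^{K/10}$ for admissible $\xi$, and at most $e^{K/10+M(\xi)/8}$ in general. It follows that
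$$\sum_{\xi\in\mathcal T}e^{F^\xi}+\sum_{\gamma\in\mathcal G\text{ not regular}}w(\gamma)\le4e^{-K}e^{F^\varnothing}.$$
With (A8), this proves $|\log Z-F^\varnothing|\le C\eta$.

It remains to show that Algorithm 1 computes $F^\varnothing$. Let $\mathbf b'$ be the successor of $\mathbf b$ in Step 1, and let $S$ be the union of the supports of $\mathbf b'$ and $\bar{\mathbf b}$. Since $\mathbf b'$ is a best $K$-sparse approximation of $\mathbf h-\mathbf R\mathbf b$,
$$\|\mathbf b'-\bar{\mathbf b}\|\le2\|(\mathbf h-\mathbf R\mathbf b-\bar{\mathbf b})_S\|\le2\sqrt{2K}\,\|\bar{\mathbf u}-\bar{\mathbf b}\|_\infty+2\delta\|\mathbf b-\bar{\mathbf b}\| .$$
Restricting $\mathbf G\bar{\mathbf b}=\mathbf h-(\bar{\mathbf u}-\bar{\mathbf b})$ to the support of $\bar{\mathbf b}$ gives $\|\bar{\mathbf b}\|\le2\|\mathbf h\|+2\sqrt K\|\bar{\mathbf u}-\bar{\mathbf b}\|_\infty$. After $J$ iterations, therefore,
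$$\|\mathbf b-\bar{\mathbf b}\|\le C\sqrt K\,\|\bar{\mathbf u}-\bar{\mathbf b}\|_\infty+2^{1-J}\|\mathbf h\|. \tag{A9}$$

By (A1), Step 2 starts within $C\delta\sqrt{KL}\le d_0$ of $\bar{\mathbf u}$. It then approaches $\mathbf u^\varnothing$ at rate $2^{-J}$. By (A5) and Lemma 3a, the output is a Lipschitz function on $\mathcal B$ with constant $C(\|\mathbf h\|+\sqrt{KL})$. Since $\eta\le1$ forces $L\ge\log p$, the choice of $J$ gives $|\hat F-F^\varnothing|\le e^{-L}$. This proves Theorem 1. □

## Appendix B: Proof of Theorem 2

Take $\|\mathbf y\|=1$, so that $1/(n+1)\le Q(\gamma)\le1$. Put $\mathbf e=\mathbf y-\mathbf X\mathbf b_0$, and note that
$$Q(\gamma)=\frac{1+n\|(\mathbf I-\mathbf P_\gamma)\mathbf y\|^2}{n+1}.$$

*The preliminary fit.* For $\gamma\in\mathcal G$, let $S$ be the union of $\gamma$ and the support of $\mathbf b_0$. By (C1) and (C2),
$$\|(\mathbf I-\mathbf P_\gamma)\mathbf y\|^2\ge\|(\mathbf I-\mathbf P_S)\mathbf e\|^2\ge\|\mathbf e\|^2-4K\tau^2Q_0/n .$$
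The derivation of (A9) uses only (C1). Apply it with $\mathbf h=\mathbf X^{\mathrm T}\mathbf y$ and $\bar{\mathbf b}=\mathbf b_0$, for which $\bar{\mathbf u}-\bar{\mathbf b}=\mathbf X^{\mathrm T}\mathbf e$. Since $Q_0\ge1/(n+1)$ and $\|\mathbf h\|\le\sqrt p$, the vector $\mathbf b$ from Step 1 satisfies $\|\mathbf b-\mathbf b_0\|\le C\tau\sqrt{KQ_0/n}$. Expanding the square gives
$$\|\mathbf y-\mathbf X\mathbf b\|^2\le\|\mathbf e\|^2+CK\tau^2Q_0/n .$$
As $K\le cn/\tau^4$, we conclude that
$$\Big|\frac{Q(\hat\gamma)}{Q_0}-1\Big|\le\frac1{10\tau^2},\qquad\min_{\gamma\in\mathcal G}Q(\gamma)\ge\Big(1-\frac1{4\tau^2}\Big)Q(\hat\gamma). \tag{B1}$$

*Quadrature.* Fix $\gamma\in\mathcal G$ and normalize the integrand of (1) to a probability density. Under it, $\theta Q(\gamma)\sim\chi_n^2$. Also $\nu/(1+\nu)$ is distributed as the $(|\gamma|+1)$-th smallest of $p+1$ independent uniform variables. By (B1), $\theta_+Q(\gamma)\ge n\{1+1/(2\tau^2)\}$. Chi-squared and binomial tail bounds give
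$$P(\theta<n/2)\le e^{-n/16},\qquad P(\theta>\theta_+)\le e^{-n/(32\tau^4)},$$
$$P\{\nu<\varepsilon_1/(2p)\}\le\varepsilon_1,\qquad P(\nu>8K/p)\le e^{-K}.$$
Each bound is at most $\varepsilon_1$ under the conditions on $K$.

On the remaining rectangle, in the coordinates $(\log\theta,\log\nu)$, the logarithm of the integrand has partial derivatives of size $O(n^2+p)$. The Riemann sum therefore equals $W(\gamma)\{1+O(\varepsilon_1)\}$, uniformly in $\gamma$.

*The conditions of Theorem 1.* At a grid point, take $\bar{\mathbf b}=\sqrt{c_n\theta}\,\mathbf b_0$. By (B1),
$$(\bar u_j-\bar b_j)^2=c_n\theta Q_0T_j^2/n\le(1+2\tau^{-2})T_j^2\le T_j^2+2 .$$
The shift of $h_j$ in Step 3 is at most $2/\sqrt n$, and it raises this bound to at most $T_j^2+3$. In every call, (C2) then gives
$$\sum_j\min\{1,\lambda_je^{\bar u_j^2/2}\}\le\frac K{20}+\frac{8K}{p\sqrt n}\,e^{3/2}\sum_je^{T_j^2/2}\le\frac K{10}.$$

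Set $L=C_2L_0$ for a large absolute constant $C_2$. Then (2) holds, $e^{-L}\le\lambda_j\le1$, and $pe^{-L}\le\varepsilon_1$. Next choose the constant $C$ in Theorem 2 large, and then $c$ small. This ensures that $\rho\le(\delta L_0^2)^{1/2}\le1/2$, $r\le L$, $p\rho^r\le\varepsilon_1$ and $e^{-K}\le\varepsilon_1$. The value of $J$ is sufficient because $\|\mathbf h\|\le Cn\sqrt p$. By Theorem 1, every call has relative error $O(\varepsilon_1)$.

*The outputs.* The quadrature weights are positive, so $\hat{\mathcal N}=\mathcal N\{1+O(\varepsilon_1)\}$. Halving $\lambda_j$ halves the weight of each model containing $j$. Hence
$$\hat{\mathcal N}_j=\mathcal N\{1-\tfrac12P(j\in\gamma\mid\mathbf y)+O(\varepsilon_1)\}.$$
The shift of $h_j$ multiplies $w(\gamma)$ by $\exp\{\sqrt{\varepsilon_1}\,\hat\beta_{\gamma,j}+O(\varepsilon_1)\}$, and $|\hat\beta_{\gamma,j}|\le2$ by (C1). Hence
$$\hat{\mathcal N}_j'=\mathcal N\{1+\sqrt{\varepsilon_1}\,E(\beta_j\mid\mathbf y)/c_n+O(\varepsilon_1)\}.$$
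All three outputs therefore have error $O(\sqrt{\varepsilon_1})$, which is at most $\varepsilon$ for small $c_1$.

Finally, there are $(np/\varepsilon)^{O(1)}$ calls to Algorithm 1, each of cost $J(pr)^{O(r)}$. The conditions on $K$ imply that $J$ and $r$ are $O(np)$. The total cost is $(np)^{O(r)}\varepsilon^{-O(1)}$. This proves Theorem 2. □

## References

Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. Constr Approx 28:253–263

Barbieri MM, Berger JO (2004) Optimal predictive model selection. Ann Stat 32:870–897

Barvinok A (2016) Combinatorics and complexity of partition functions. Springer, Cham

Bencs F, Huang B, Lee DZ, Liu K, Regts G (2025) On zeros and algorithms for disordered systems: mean-field spin glasses. arXiv preprint

Berman P, Karpinski M (1999) On some tighter inapproximability results. In: Proceedings of ICALP, pp 200–209

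Blumensath T, Davies ME (2009) Iterative hard thresholding for compressed sensing. Appl Comput Harmon Anal 27:265–274

Carbonetto P, Stephens M (2012) Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. Bayesian Anal 7:73–108

Celentano M, Fan Z, Lin L, Mei S (2023) Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv preprint

George EI, McCulloch RE (1993) Variable selection via Gibbs sampling. J Am Stat Assoc 88:881–889

Georges A, Yedidia JS (1991) How to expand around mean-field theory using high-temperature expansions. J Phys A 24:2173–2192

Jerrum MR, Valiant LG, Vazirani VV (1986) Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci 43:169–188

Kumar S, Sarkar P, Tian K, Zhu Y (2025) Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798

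Kumar S, Sarkar P, Tian K, Zhu Y (2026) High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873

Lee J, Goh G (2023) A hybrid deterministic–deterministic approach for high-dimensional Bayesian variable selection with a default prior. Comput Stat. https://doi.org/10.1007/s00180-023-01368-y

Mingo JA, Speicher R (2012) Sharp bounds for sums associated to graphs of matrices. J Funct Anal 262:2272–2288

Montanari A, Wu Y (2024) Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv preprint

Mukherjee S, Sen S (2022) Variational inference in high-dimensional linear regression. J Mach Learn Res 23

Plefka T (1982) Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. J Phys A 15:1971–1978

Raftery AE, Madigan D, Hoeting JA (1997) Bayesian model averaging for linear regression models. J Am Stat Assoc 92:179–191

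Ročková V, George EI (2014) EMVS: the EM approach to Bayesian variable selection. J Am Stat Assoc 109:828–846

Scott JG, Berger JO (2010) Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. Ann Stat 38:2587–2619

Thouless DJ, Anderson PW, Palmer RG (1977) Solution of 'Solvable model of a spin glass'. Philos Mag 35:593–601

Vasil'ev AN, Radzhabov RA (1974) Legendre transforms in the Ising model. Theor Math Phys 21:963–970

Weitz D (2006) Counting independent sets up to the tree threshold. In: Proceedings of STOC, pp 140–149

Yang Y, Wainwright MJ, Jordan MI (2016) On the computational complexity of high-dimensional Bayesian variable selection. Ann Stat 44:2497–2532

Yi Z (2026) Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079

Zellner A (1986) On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In: Goel PK, Zellner A (eds) Bayesian inference and decision techniques. Elsevier, New York, pp 233–243
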